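# Maintaining Schemas for Unordered XML

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *schema maintenance* for unordered XML: a learner holds an obsolete schema and must recover the current one through membership and equivalence queries. We consider *counting schemas*, which extend disjunctive multiplicity schemas (DMS) with numeric occurrences and arbitrarily nested *all-of*, *any-of*, *one-of* and *none-of* conditions. We prove that a rule over n labels that has undergone e edits can be recovered in polynomial time with a number of queries polynomial in e, log n and log m, where m is the size of the largest counterexample. An edit may insert, delete or change an operator, or move a whole subexpression. We also treat entire schemas when the user only classifies documents. As a special case, read-once Boolean formulas can be revised efficiently under both additions and deletions. Under a standard cryptographic assumption, we determine exactly which bounded counting operators allow efficient maintenance. Under the same assumption, single-occurrence regular expressions, which are easy to learn from ordered data, cannot be learned with queries once the order is dropped.

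## 1. Introduction

In data-centric XML the order of siblings carries no information, and a schema only says which collections of children an element may have. Such schemas change over time. Suppose that a bibliography used to obey the rule

> book → title ‖ year^? ‖ (author⁺ | editor⁺),

where ‖ is unordered concatenation. Later, translators become a third alternative, the number of authors is capped at twenty, and every book must have a year or an ISBN. These few changes may be buried in a schema with thousands of labels. The effort of recovering the new schema should depend on the size of the change, and hardly at all on the size of the schema.

Ciucanu and Staworko [9] gave this scenario as their reason for studying negative examples, hoping for incremental maintenance with little user feedback. They then proved that deciding whether some DMS fits given positive and negative examples is NP-complete. They left numeric occurrences and more expressive schemas as future work.

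We show that their goal can be reached if the learner may ask questions, and for a much larger formalism than DMS. Our results go in two directions:

- **Maintenance with polylogarithmic feedback.** We cut the old rule into a few large pieces, represent each piece by a constant number of symbols, and learn the resulting small rule from scratch. Whenever this fails, we find a piece that an edit has damaged and halve it. Only O(e log n) pieces are ever created. The main difficulty is to turn each intermediate guess back into a rule that mentions every symbol at most once.
- **The limits of maintenance.** The condition "all of these symbols or none", as in (a ‖ b ‖ c)^?, makes maintenance hard, although learning from scratch remains possible. Among bounded counting operators it is the only obstruction. For unordered single-occurrence regular expressions, even learning from scratch is hard.

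| Formalism | Learning from scratch | Maintenance |
|---|---|---|
| Read-once formulas over ∧, ∨, ¬ | Yes [2] | **Yes** (Cor. 4.6) |
| Counting expressions, including DMS rules | **Yes** (Th. 5.1) | **Yes** (Th. 5.1) |
| Formulas with all-or-none gates | Yes [8] | **No** (Th. 6.2) |
| Unordered single-occurrence regular expressions | **No** (Th. 6.4) | — |

*Table 1. Summary of results for membership and equivalence queries. The negative results assume pseudorandom functions of logarithmic depth.*

**Related work.** Boneva, Ciucanu and Staworko [7] studied static analysis for unordered schemas with intervals. Bex et al. [5] infer ordered single-occurrence expressions from positive examples. Neither work, nor [9], bounds the feedback needed to update a given schema.

Our model is that of *theory revision with queries*. The closest result is due to Goldsmith, Sloan, Szörényi and Turán [11], who revise read-once formulas with O(e log n) queries when every edit is a deletion, that is, fixes a variable to a constant. We know of no earlier efficient revision algorithm for read-once formulas that allows additions. We use the from-scratch learners of Angluin, Hellerstein and Karpinski [2] and of Bshouty, Hancock and Hellerstein [8] as subroutines.

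Several ingredients have precedents. Running a learner on a restriction, and enlarging the restriction by binary search, is the method of Blum, Hellerstein and Littlestone [6] for irrelevant attributes. Cutting a tree into clusters with two boundary points is standard in dynamic tree algorithms, going back to Frederickson [10]. The weights in Section 5 follow Littlestone's Winnow [13]. Section 6 builds on the copying of variables in [12] and on the neutralizing of membership queries by Angluin and Kharitonov [3].

**Organization.** Section 2 defines the formalisms and Section 3 the learning framework. Section 4 treats the Boolean part of a rule. Section 5 adds numeric occurrences and passes to documents. Section 6 proves the negative results, and Section 7 lists open questions.

## 2. Preliminaries

Fix an alphabet Σ of n ≥ 2 symbols.

**Unordered words and trees.** An *unordered word* is a function w: Σ → ℕ. Its *support* is the assignment x ∈ {0,1}^Σ with x(a) = 1 iff w(a) > 0. A *document* is a finite unordered tree labeled by Σ. The labels of the children of a node form its *child word*.

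**Formulas.** We use the symbols as Boolean variables. A *formula* is an ordered tree of gates and variables in which each variable occurs at most once. Gates are *symmetric*: their value depends only on the number of true inputs. Gates without inputs are constants. Fixing some variables of a formula gives a *restriction*, which is again a formula.

Let t ≥ 1 be a constant. A *t-gate* is given by a *polarity* p ∈ {0,1} and a set S ⊆ {0,…,t}. It takes any number of inputs and is true iff

> min(t, number of inputs equal to p) ∈ S.

The 1-gates are *all*, *any*, their negations, and the constants. *Exactly one* and *at most one* are 2-gates. A *t-formula* uses only t-gates and contains every symbol exactly once. Forbidden symbols can be placed under a *none* gate, and unconstrained ones under a gate that is always true.

**Counting schemas.** A *counting expression* is a triple (φ, l, u), where φ is a formula and 1 ≤ l(a) ≤ u(a) ≤ ∞ for each symbol a, with l(a) finite. A word w satisfies it if its support satisfies φ and l(a) ≤ w(a) ≤ u(a) whenever w(a) > 0. Lower bounds count in unary towards its size. It is a *t-expression* if φ is a t-formula.

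A *counting schema* consists of a root label and a counting expression, or *rule*, for each label. It is a *t-schema* if its rules are t-expressions. A subtree is *valid* if the child word of each of its nodes satisfies the rule of that node's label. A valid document must also have the right root label.

**Example 2.1.** The new rule for books has the formula

> all(title, any(year, isbn), one(author, editor, translator), none(…)),

where the last gate lists the other symbols, and it has u(author) = 20.

Every DMS is a 2-schema. A disjunction with multiplicity 1 or ? becomes *exactly one* or *at most one*, and its members may then carry any numeric occurrences. An iterated disjunction becomes *any* or *true*, with infinite upper bounds. The disjunctions are joined by *all*.

**Tools.** We need a dynamic program and two known results.

**Lemma 2.2.** *Fix c. Given a formula h and, for each variable, a set of permitted c-tuples of values, one can compute in polynomial time all attainable tuples (h(x¹),…,h(xᶜ)), with a witness for each.*

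*Proof.* Work bottom-up. The inputs of a gate involve disjoint sets of variables. At a gate with d inputs, scan the inputs and keep the attainable vectors of c partial sums. There are at most (d+1)ᶜ such vectors. □

All our tests on known formulas, such as whether a formula depends on a variable, use this lemma.

**Fact 2.3** [2, 8]. *Formulas on k variables can be exactly learned in time polynomial in k from membership and equivalence queries, with formulas as hypotheses. For formulas over ∧, ∨, ¬, the hypotheses are over the same basis, and O(k) equivalence and O(k³) membership queries suffice.*

We call this algorithm the *base learner* and regard its final output as one more equivalence query.

A set M of variables is a *module* of a Boolean function f if f = H(G(x_M), x′) for Boolean functions G and H, where x′ denotes the other variables. Two sets *overlap* if they intersect and neither contains the other.

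**Fact 2.4** (Ashenhurst [4]). *If f depends on all its variables, then the union and the symmetric difference of two overlapping modules are modules.*

## 3. Learning framework

An *edit* of a t-expression is one of the following operations:

1. Replace a gate by another t-gate.
2. Insert a t-gate above the root, or above a possibly empty run of consecutive siblings.
3. Remove a gate and put its children in its place. The root may be removed only if it has one child.
4. Move a subformula to any position outside itself.
5. Change the lower bound of one symbol.
6. Give a common upper bound to all symbols of a subformula.

Edits of formulas are those of types 1–4. An edit of a schema is an edit of one of its rules. The *distance* between two concepts is the least number of edits leading from the first to the second.

A subformula is fixed to a constant by inserting a constant gate above it. A symbol is added by moving it out of the gate that holds the unused symbols. Thus each deletion or addition of a literal costs O(1) edits. So does each elementary change of a DMS: adding, removing or moving a symbol, changing a multiplicity, merging two disjunctions, or cutting one in two. Here the members of an iterated disjunction are written without multiplicities.

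The learner is given the old concept and can ask two kinds of questions about the new one [1]. A *membership query* asks whether an example satisfies it. An *equivalence query* proposes a hypothesis. If the hypothesis is equivalent to the new concept, learning ends. Otherwise the learner receives an arbitrary counterexample.

**Definition 3.1.** A class is *maintainable* if some algorithm, given any old concept, identifies any new concept at distance at most e, subject to two conditions. Here m is the size of the largest counterexample, and e ≥ 1 is not known to the algorithm.

1. **Efficiency.** The running time is polynomial in e, m and the size of the old concept.
2. **Little feedback.** The number of queries is polynomial in e, log n and log m.

Unless stated otherwise, hypotheses are formulas, counting expressions or counting schemas. Their gates may be arbitrary symmetric gates. Our negative results hold even if hypotheses are arbitrary programs evaluable in polynomial time, which we call *validators*.

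Maintenance includes learning from scratch, since the old concept may be trivial. Some dependence on both e and log n is unavoidable: disjunctions of at most e variables already require Ω(e log(n/e)) queries [13, 14]. The halving algorithm needs little feedback, but its direct implementation takes time exponential in e, and its hypotheses are not rules.

## 4. Maintaining formulas

The main result of this section is that t-formulas are maintainable. Fix the old formula φ, the new formula ψ, and a sequence of at most e edits from φ to ψ. Nodes keep their identity along this sequence.

**Pieces.** The learner keeps a set of *marked* variables, initially empty. The *skeleton* of φ consists of the root, the marked variables and their lowest common ancestors. The rest of φ falls into *pieces* of two kinds:

- A *bundle* is a maximal run of consecutive children of a skeleton gate whose subformulas contain no marked variable. These subformulas are its *members*.
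- A *context* consists of the gates strictly between a skeleton node and its nearest skeleton ancestor, together with the subformulas hanging off this path. The position of the lower skeleton node is its *hole*. We write P[G] for the context P with G in its hole.

Pieces without variables are ignored. For example, marking f in any(a, b, all(c, any(d, f))) gives the bundle (a, b) and the context all(c, any(d, □)).

In the left-to-right order, the variables of a piece form one interval, or two intervals separated by marked variables. To *split* a piece, we mark the median of each of its intervals. This replaces it by O(1) pieces contained in it, leaves the other pieces unchanged, and at least halves its longest interval. The initial piece has *generation* 0, and splitting a piece of generation j creates pieces of generation j+1. There are at most 1 + log₂ n generations, and pieces of the same generation have no node in common.

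A piece is *intact* if, throughout the sequence of edits, its nodes keep their gates and their children, except that the node in a hole may be replaced by another node. For a bundle we also require that its members remain consecutive children of a common gate. Other pieces are *broken*.

**Lemma 4.1.** *At most 4e(1 + log₂ n) of the pieces ever created are broken.*

*Proof.* Consider pairwise disjoint pieces that have survived up to some edit. An edit of type 1 harms only the piece containing the gate. Type 2 harms the piece containing the parent and at most two bundles cut by the ends of the run. Type 3 harms the pieces containing the gate and its parent, or, at the root, a bundle consisting of its child. Type 4 harms the pieces containing the moved node, its old parent and its new parent, and at most one bundle cut by the insertion. Hence each generation has at most 4e broken pieces. □

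**Behaviors and proxies.** An assignment to the variables of a context determines a map from the value of the hole to the output. This map is its *behavior*, and is one of 0, 1, id and neg. The context in the example has the behaviors 0, 1 and id.

The learner gives each bundle a polarity p, initially 1. The behavior of the bundle is the minimum of t and the number of its non-constant members that evaluate to p.

A *fault* at a piece P is a pair of assignments that differ only on P, give P the same behavior, and give ψ different values. An intact context has no fault. An intact bundle has no fault for the polarity of the gate above it in ψ. So a context with a fault is broken, and so is a bundle with faults for both polarities.

**Lemma 4.2.** *For each piece one can compute a restriction, called its proxy, that has O(t) free variables and attains all behaviors of the piece.*

*Proof.* In a bundle, choose t+1 non-constant members, or all of them if there are fewer. Restrict each chosen member to a single literal. Fix every other non-constant member to the value 1−p.

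In a context, number the path gates 1,…,r from the top. The side inputs of gate i determine a unary map βᵢ, and the behavior is β = β₁∘⋯∘βᵣ. For each gate choose an attainable *default* map, non-constant if possible.

We claim that every behavior β is attained by leaving the default at no more than two gates. Let j be the first index with βⱼ constant, or r+1 if there is none. For i < j, both βᵢ and the default are non-constant. Use βⱼ at gate j if j ≤ r, and the defaults elsewhere. The result is β or its complement. In the second case some βᵢ with i < j differs from the default, and using it corrects the result.

There are at most four behaviors, so at most eight gates need to vary. Restrict their side inputs as for a bundle, using each gate's own polarity. Fix the other gates to their defaults. □

Let Q be the subcube in which every piece is restricted to its proxy and the marked variables are free. Let k be its dimension. Define π: {0,1}^Σ → Q by keeping the marked variables and replacing the assignment of each piece by a fixed proxy assignment with the same behavior.

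The restriction of ψ to Q is a formula on k variables, *whether or not the pieces are intact*. We can therefore run the base learner on it. When it proposes h, we would like to propose h∘π. The direct way of computing h∘π reads variables several times, so we must rebuild it as a formula. We begin with bundles.

**Lemma 4.3.** *Suppose that a formula h depends on Y = {y₁,…,y_{t+1}} only through min(t, Σyᵢ). For any r > t, one can construct in polynomial time a formula in which Y is replaced by r variables and which depends in the same way on their truncated sum.*

*Proof.* Fix the irrelevant variables and absorb the constants. If no variable of Y remains, we are done. Otherwise all of them remain, by symmetry.

Suppose that Y is a module, so that h = H(G(Y), z). Up to negation, G is a restriction of h, and hence a t-gate of polarity 1. A formula for H is obtained by fixing all but one variable of Y so that G becomes a literal. Substitute into H the same t-gate on r inputs.

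Suppose now that Y is not a module. Then no pair in Y is a module: otherwise all pairs would be, by symmetry, and so would Y, by Fact 2.4. Take distinct yᵢ and yⱼ. Let M be the set of variables under the child of their lowest common ancestor that contains yᵢ. This is a module, and by symmetry so is M′ = (M ∖ {yᵢ}) ∪ {yⱼ}. If |M| > 1, these sets overlap and their symmetric difference {yᵢ, yⱼ} is a module, a contradiction. Hence all variables of Y are inputs, possibly negated, of a single gate.

Let this gate have d inputs and value σ(s) when s of them are true. Its inputs take all combinations of values, and the variables outside it can be fixed so that it determines h. If yᵢ and yⱼ had opposite signs, exchanging them would give σ(s+2) = σ(s) for 0 ≤ s ≤ d−2. The gate would be a parity or its negation, and {yᵢ, yⱼ} would be a module. So the signs agree. We may take them positive, by negating all inputs and reversing σ.

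Since h does not distinguish t from t+1 true variables in Y, we have σ(t+s) = σ(t+s+1) for 0 ≤ s ≤ d−t−1. The gate is therefore a t-gate of polarity 1, and we add the new variables as inputs.

This last construction works whenever the variables of Y are equally signed inputs of one gate. That condition is syntactic, and when it fails Y is a module. □

**Lemma 4.4.** *Given a formula h on Q, polynomial time and O(k) membership queries suffice to find one of the following:*

- *(a) a formula F equivalent to h∘π;*
- *(b) a point of Q on which h and ψ differ;*
- *(c) a fault;*
- *(d) a set of at most two pieces, at least one of which is broken.*

*Proof.* To *confirm* some points of Q, we query them and return (b) if an answer differs from h. We will confirm only once, just before returning.

First test whether h depends on each proxy only through its behavior. If not, confirm two witnessing points and return (c).

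We now construct F recursively. A call receives a restriction of h and a set of *active* pieces, all of whose proxy variables are free. The other free variables are *plain*. The call returns a formula over the plain variables and the variables of the active pieces. This formula computes the restriction after π has been applied to the active pieces. Initially all pieces are active.

*No context is active.* Regard the proxy literals of each active bundle as indicating which members have value p. If the bundle has more than t+1 non-constant members, apply Lemma 4.3 to obtain one variable per non-constant member. This preserves the assumption of the lemma for the other bundles. Finally, substitute the members, negated if p = 0.

*An active context P has at most two behaviors.* If it has one, fix its proxy and recurse. If it has two, they differ on some hole value c. Choose two adjacent proxy assignments with different behaviors, and fix the proxy except for the variable y in which they differ. Recurse with y plain. Then substitute P[c] or its negation for y.

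*An active context P has at least three behaviors.* Let z denote the other free variables. Let h_β(z) be the value of the current restriction when P has behavior β. If one of the four maps is not a behavior of P, define its h_β as the exclusive or of the other three. Define ψ_β in the same way on the same subcube.

Suppose that P is intact. Call a variable *inner* if it lies below the hole of P in ψ, and *outer* otherwise. There are then functions A and G such that

> ψ_β(z) = A(z_outer, β(G(z_inner))) for all four β.  (1)

This includes the missing map, because the exclusive or of the four right-hand sides is 0. In particular, ψ₀ and ψ₁ depend only on outer variables. Moreover, wherever ψ₀ ≠ ψ₁, we have ψ₀ ⊕ ψ_id = G(z_inner).

We test whether h has the same shape. Let Z = {z : h₀(z) ≠ h₁(z)}. Let U be the set of variables on which h₀ or h₁ depends, and put γ = h₀ ⊕ h_id on Z.

*Test 1: the four values h_β(z) always have exclusive or 0, and h_id = h₀ outside Z.* If this fails, confirm the points of a witness. By (1), P is broken, and we return (d). If the test succeeds and Z is empty, the proxy of P is irrelevant, so we fix it and recurse.

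*Test 2: γ(z) = γ(z′) whenever z, z′ ∈ Z agree outside U.* If this fails, confirm the points of a witness, together with a witness of dependence for each variable of U. These are O(k) points. If P were intact, every variable of U would be outer. Then z and z′ would agree on the inner variables, contradicting (1). So P is broken, and we return (d).

Membership in Z depends only on U. After Test 2, γ is therefore a total function of the variables outside U. Let V be the set of those on which it depends.

*Test 3: no other active piece has variables in both U and V.* If a piece P′ does, confirm a witness of dependence for each of two such variables, taking the witness for V within Z. If P is intact, one of the variables is outer and the other inner. But an intact piece disjoint from P lies entirely below the hole of P or entirely outside it. So P or P′ is broken, and we return (d).

Suppose that all tests succeed. Divide z into a part z′ containing U and a part z″ containing V, without dividing any active piece. Tests 1 and 2 give

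> h_β(z) = h_{β(γ(z″))}(z′) for all β and z.  (2)

We make two recursive calls, each with the active pieces of its own part.

For the first call, fix z′ so that z ∈ Z, and give P a non-constant behavior. The resulting restriction is γ or its negation. We obtain a formula F″ that computes γ after π.

For the second call, fix z″ arbitrarily and let c = γ(z″). Among any three behaviors, both outputs occur on input c. So we can fix the proxy of P except for one variable y that controls this output. The resulting restriction is h_y(z′) or h_{¬y}(z′). Recursing with y plain gives a formula F′.

Substitute P[F″], or its negation, for y in F′. By (2), the result computes the required function. It is a formula because its parts use disjoint sets of variables.

Each recursive step removes one active piece and distributes the others among its calls. The number of calls is therefore linear in the number of pieces. Every test involves a constant number of copies of h, so Lemma 2.2 applies. □

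Algorithm 1 combines these constructions.

```
Algorithm 1. Maintaining a formula.
Input: the old formula φ, and queries to the new formula ψ

1: compute the pieces, their proxies, Q and π
2: run the base learner on the restriction of ψ to Q;
   whenever it proposes h, apply Lemma 4.4:
3:   (a) propose F; if it is accepted, return F;
         on a counterexample x, query π(x);
         if ψ(π(x)) = ψ(x), give π(x) to the base learner;
         otherwise find a fault and proceed as in (c)
4:   (b) give the point to the base learner
5:   (c) if the piece is a bundle of polarity 1, give it polarity 0;
         otherwise split it; in both cases go to line 1
6:   (d) split the pieces and go to line 1
```

In line 3, if ψ(π(x)) = ψ(x), then h(π(x)) = F(x) ≠ ψ(π(x)), so π(x) is a correct counterexample. Otherwise we transform x into π(x) one piece at a time. Binary search finds a step at which ψ changes, and this step is a fault.

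Whenever pieces are split, at most two are split and one of them is broken. By Lemma 4.1, only K = O(e log n) pieces and marked variables are ever created. Each bundle changes polarity at most once, so the base learner is started O(K) times. Each run has k = O(K) variables and receives only correct answers, so it obeys the bounds of Fact 2.3. A run ends with a restart or an accepted hypothesis. We have proved:

**Theorem 4.5.** *For every fixed t, the t-formulas are maintainable.*

For t = 1 we use the base learner for ∧, ∨, ¬. Lemmas 4.3 and 4.4 only restrict, negate, substitute parts of φ, and add or widen 1-gates. They therefore stay within this basis.

**Corollary 4.6.** *A read-once formula over ∧, ∨, ¬ can be revised in polynomial time after e additions, deletions, gate changes and moves of subformulas. The algorithm asks O(e² log² n) equivalence queries, all of them read-once formulas over this basis, and O(e⁴ log⁴ n) membership queries.*

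## 5. Maintaining schemas

We first extend Theorem 4.5 to counting expressions. We then pass to schemas, where the user classifies whole documents and never says which node is at fault.

**Numeric occurrences.** Let (φ, l, u) be the old expression and (ψ, l′, u′) the new one. The learner keeps estimates L and R of the lower and upper bounds, initially l and u. Each L(a) will always be l(a) or l′(a).

For an assignment x, let ω(x) be the word with L(a) copies of each symbol a that is true in x. Let g(x) say whether ω(x) satisfies the new expression. Then

> g(x) = ψ(x) ∧ ⋀_{a∈B} ¬x(a), where B = {a : L(a) ∉ [l′(a), u′(a)]}.

We have |B| ≤ e. Replace each variable of B in ψ by 0, and move it under a *none* gate conjoined at the root. This shows that g is a t-formula at distance O(e) from φ.

We run Algorithm 1 on g. When it proposes F, we propose (F, L, max(L,R)). Given a counterexample w with support x, we query ω(x). If g(x) ≠ F(x), we give x to Algorithm 1. Otherwise one of three cases applies.

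1. *The word w is positive, and either g(x) = 0 or some a has 0 < w(a) < L(a).* In the first situation, change the counts of w into those of ω(x) one at a time. Binary search finds a symbol a for which L(a) is not permitted. In both situations L(a) ≠ l′(a). We find l′(a) by binary search on the count of a in w, between 1 and w(a). We correct L(a) and restart Algorithm 1. This happens at most e times.
2. *The word w is positive, and Case 1 does not apply.* Then F(x) = 1, so some a has w(a) > R(a). Thus R(a) ≠ u′(a).
3. *The word w is negative.* Then F(x) = g(x) = 1. Binary search between ω(x) and w finds a symbol a for which L(a) is permitted and w(a) is not. Hence u′(a) < w(a) ≤ R(a). A second binary search finds u′(a).

Each case costs O(log n + log m) queries. Changing R does not affect g, so it remains to correct R after few occurrences of Cases 2 and 3.

Order the symbols as in φ. Each edit moves at most one contiguous segment of the current order, or assigns an upper bound to one. The original order therefore falls into O(e) intervals, on each of which either u′ = u or u′ is constant.

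The learner partitions this order by repeated halving, starting from a single part. Each part tries three modes in turn: R = u, then R = ∞, then a finite constant. An error at one of its symbols advances the mode. An error in the second mode belongs to Case 3, which supplies the constant. After an error in the third mode, the part is halved, and both halves start in the first mode.

A part contained in one of the O(e) intervals is never halved. Hence O(e) parts are halved at each level, and there are O(e log n) errors in total. This gives:

**Theorem 5.1.** *For every fixed t, the t-expressions are maintainable.*

**Documents.** Call a label a *known* if it occurs in a document known to be valid for the new schema. Such a document supplies a valid subtree v_a with root a. It also supplies a *frame*: the document with that subtree removed. To test a word w against the new rule of a, we put into the frame a node labeled a with w(b) copies of v_b for each b. This works whenever a and the symbols of w are known.

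Suppose first that the learner has some documents valid for the new schema, as in the scenario of [9]. It gives every unknown label an unsatisfiable rule. In the other rules it fixes the unknown symbols to 0, which does not increase the distance between old and new rules. It keeps each old rule until that rule receives a counterexample, and then starts the algorithm of Theorem 5.1 on it. This happens for at most e labels. The proposed schema consists of the current hypotheses for all rules.

If a positive counterexample contains an unknown label, the learner updates the known labels and starts again. Any other positive counterexample contains a node whose child word is a counterexample for its rule.

A negative counterexample T contains only known labels. List its nodes in postorder. Let Tⱼ result from replacing the subtrees at the first j nodes, in turn, by the stored subtrees with the same root labels. The first tree T₀ = T is invalid, and the last is valid. Binary search finds j such that Tⱼ₋₁ is invalid and Tⱼ is valid. In Tⱼ₋₁, all nodes other than the j-th satisfy their rules, and the j-th has its original child word. This word is a counterexample for its rule. We obtain:

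**Theorem 5.2.** *Fix t. Suppose that the learner is given an old t-schema, and documents valid for the new t-schema that contain all but μ labels. It can identify the new schema in polynomial time with (μ+1)·poly(e, log n, log m) queries about documents. All hypotheses are counting schemas.*

**Starting without documents.** We finally remove the dependence on μ, at the price of using validators as hypotheses.

We need a *cautious* version of the algorithm of Theorem 5.1, whose membership queries contain only symbols seen in its counterexamples. At each start of the base learner, fix all unseen variables to 0, including marked ones, and then build the proxies. Now π(x) is undefined if x gives a piece a behavior that its proxy lacks, or makes a fixed marked variable true. Omit Lemma 4.4 and propose the validator h∘π, taking it to be false where π is undefined.

A counterexample on which π is undefined causes a restart of the base learner, after which the missing behavior or variable is available. This happens O(1) times per piece and marked variable. All other counterexamples are handled as before, so the bounds are unchanged.

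For schemas, the learner gives each unknown label a weight, initially 1. Its hypothesis accepts a document if the root label is right, every node satisfies the current hypothesis for its rule, and the distinct unknown labels in the document have total weight at most n. Unknown labels keep their old rules. Cautious learners are started as before, and only for known labels.

On a positive counterexample, all its labels become known. If it was rejected for its weight, nothing else happens. Otherwise it supplies a counterexample for a rule.

On a negative counterexample T, the weights of its unknown labels are doubled. Call T *dirty* if one of these labels has an edited rule. The learner cannot tell whether T is dirty, and proceeds as if it were not. In that case all nodes of T with unknown labels satisfy their new rules. The binary search above, restricted to nodes with known labels, then finds a node that violates its rule and whose child subtrees in Tⱼ₋₁ are valid. The learner passes on this child word and stores the subtrees. It can therefore answer all membership queries of the cautious learners.

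A weight is doubled only while it is at most n. Hence there are at most e(1 + log₂ n) dirty counterexamples. To recover from them, the learner works in phases i = 1, 2, …. Phase i is abandoned if any of the following occurs:

- more than i cautious learners are started;
- one of them exceeds its time or query bound for distance i and the largest counterexample so far;
- the procedure cannot continue.

The cautious learners and the subtrees taken from negative examples are then discarded. Weights and known labels are kept.

A phase i ≥ e is abandoned only if it contains a dirty counterexample, so there are O(e log n) phases. This bounds all queries except those answered by a positive document rejected for its weight. The total weight of the unknown labels starts at n. It grows by at most n with each negative counterexample, and falls by more than n with each such positive one. So these queries are bounded too.

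**Theorem 5.3.** *For every fixed t, the t-schemas are maintainable from queries about documents alone, with validators as hypotheses.*

## 6. Impact of co-occurrence constraints

A t-gate counts true inputs or false inputs, but not both. The main results of this section are that this restriction is necessary, and that unordered regular expressions are hard to learn even from scratch.

We assume that there is a family of pseudorandom functions f_κ: {0,1}ᵏ → {0,1}, each computed by a Boolean circuit of depth O(log k) with binary ∧, ∨ and with ¬. Pseudorandom means that no probabilistic polynomial-time oracle algorithm distinguishes f_κ, for a random key κ, from a random function with non-negligible advantage. The decisional Diffie–Hellman assumption implies that such a family exists [15].

**Lemma 6.1.** *Let y ↦ w_y encode {0,1}ᵏ by words, with encoding, recognition and decoding in time polynomial in k. Suppose that for every key κ there is a random concept E such that:*

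- *w_y satisfies E iff f_κ(y) = 1;*
- *each fixed word that is not an encoding satisfies E with probability at most δ.*

*Then no algorithm whose input depends only on k identifies all these concepts in time polynomial in k with at most 1/(2δ) membership queries, even with validators as hypotheses.*

*Proof.* We use such an algorithm to recognize f_κ. Answer a membership query w_y by asking the oracle about y, and answer every other membership query negatively. Test each hypothesis on k fresh random encodings. If it errs on one, return that one as a counterexample. Otherwise output "pseudorandom". Output "random" if the algorithm exceeds its bounds.

For a random function, we output "pseudorandom" with negligible probability. For f_κ, the simulation is independent of the remaining random choices in E. By the union bound, all its answers are correct for E with probability at least 1/2. In that event the algorithm reaches a hypothesis that passes the test. □

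Let *eq* be the gate that is true iff its inputs are all true or all false. By Fact 2.3, formulas with this gate can be learned from scratch.

**Theorem 6.2.** *Under our assumption, for all constants c and ε > 0, no polynomial-time algorithm revises formulas over ∧, ∨, ¬ and eq with at most eᶜ·n^{1−ε} queries, even with validators as hypotheses.*

*Proof.* Unfold the circuit for f_κ into a tree with at most s = poly(k) nodes. Let Σ consist of groups X₁,…,X_k of b > s symbols each. The old formula is

> all(eq(X₁), …, eq(X_k)).

For the occurrences of yᵢ in the tree, choose distinct symbols of Xᵢ uniformly at random. Build a copy of the tree under the root, moving the chosen symbols to its leaves. This takes at most s edits and gives a formula E.

Encode y by giving all symbols of Xᵢ the value yᵢ. On this assignment E equals f_κ(y). Any other assignment gives different values to two symbols of some group. It satisfies E only if one of these two symbols was moved, which has probability at most 2s/b.

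For b a sufficiently large polynomial in k, we have sᶜ(kb)^{1−ε} ≤ b/(4s). Lemma 6.1 applies. □

A *bounded counting gate* has value σ(i,j), where i and j are its numbers of true and false inputs, both truncated at a constant t. Call it *two-sided* if σ(i,t) ≠ σ(t,t) for some i, and σ(t,j) ≠ σ(t,t) for some j.

**Corollary 6.3.** *Consider a finite set of bounded counting gates that contains the 1-gates, and allow edits with these gates. Under our assumption, the formulas over this set are maintainable iff no gate in it is two-sided.*

*Proof.* Take t common to all the gates. A gate that is not two-sided is a t-gate whenever it has at least 2t inputs. With fewer inputs it is a 2t-gate. Each edit changes the number of inputs of O(1) gates, so rewriting the formulas as 2t-formulas multiplies distances by at most a constant. Theorem 4.5 applies.

For a two-sided gate, take the largest i and the largest j in the definition. Add i true and j false constants as inputs. On at least 2t further inputs, the gate now computes eq or its negation. The proof of Theorem 6.2 applies with b ≥ s + 2t. □

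We finally consider expressions built from symbols by |, ‖ and ⁺, in which each symbol occurs once. Their ordered counterparts are easy to learn. Such an ordered language is determined by its first symbols, last symbols and adjacent pairs, and by whether it contains the empty word [5]. Collecting these from counterexamples identifies it after at most (n+1)² mistakes. Ciucanu and Staworko [9] remarked that such methods rely on the order of siblings. The next theorem shows that no method can do without it.

**Theorem 6.4.** *Under our assumption, unordered single-occurrence regular expressions cannot be learned in polynomial time from membership and equivalence queries, even with validators as hypotheses.*

*Proof.* Write f_κ as a complete binary tree with 2d alternating levels of ∧ and ∨, and with literals at the leaves. Here d = O(log k) does not depend on κ. An extra variable y₀, fixed to 0, supplies the constants.

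For each of the 2k+2 literals λ, take a group X_λ of qk symbols, where q is a sufficiently large polynomial in k. Partition each group uniformly at random into q *blocks* of k symbols. Below, each occurrence of ⟨λ⟩ stands for the unordered concatenation of the symbols of a fresh block of X_λ. The word w_y contains each symbol of X_λ once if λ is false, and twice if λ is true.

Translate a leaf λ into ⟨λ⟩⁺, a conjunction into E₁ ‖ E₂, and a disjunction into (E₁ | E₂)⁺. Given w_y, define the *value* of a leaf as its count, of a conjunction as the minimum of its children's values, and of a disjunction as their sum. Two facts follow by induction on the tree:

- The part of w_y belonging to a node is a concatenation of exactly j words of that node's language iff 1 ≤ j ≤ its value.
- A node whose subtree has r levels of ∨ has value at least 2ʳ, with strict inequality iff the node is true.

Let E₀ be the translation of the root. Let E be the unordered concatenation of the following factors:

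1. ⟨y₀⟩;
2. for each 0 ≤ i ≤ k, ((⟨yᵢ⟩ | ⟨¬yᵢ⟩) ‖ (⟨y₀⟩ | ⟨y₀⟩ | ⟨y₀⟩))⁺;
3. ((⟨y₀⟩ | ⋯ | ⟨y₀⟩) ‖ E₀)⁺, with 2ᵈ+1 alternatives;
4. ⟨λ⟩⁺ for every unused block, of which each group has at least one.

Consider a word whose counts are constant on each group. Factor 1 forces the count of X_{y₀} to be 1. Factors 2 and 4 force complementary literals to have positive counts with sum 3. So the word can satisfy E only if it is some w_y, and every w_y satisfies these three kinds of factors. Factor 3 must be iterated exactly 2ᵈ+1 times, which is possible iff f_κ(y) = 1.

Every word satisfying E is constant on every block. If a word is not constant on some group, take the symbols of that group that have one particular count. They must form a union of j blocks for some 0 < j < q. Since C(qk, jk) ≥ C(q,j)ᵏ, this has probability at most

> C(q,j) / C(qk, jk) ≤ C(q,j)^{1−k} ≤ 2^{1−k}.

Lemma 6.1 applies with δ = 2^{1−k}. □

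## 7. Conclusions and future work

We have shown that DMS, extended with numeric occurrences and arbitrarily nested conditions, can be maintained in polynomial time with feedback polynomial in the size of the change and polylogarithmic in the number of labels and the size of the documents. The same method revises read-once formulas under additions, deletions and moves. Under a cryptographic assumption, all-or-none constraints mark the exact boundary of efficient maintenance among bounded counting gates, and dropping order makes single-occurrence regular expressions unlearnable.

Three questions remain. Our exponents are far from the Ω(e log(n/e)) lower bound. Theorem 5.3 returns a validator, and we do not know whether a schema can be returned with equally little feedback when no valid documents are supplied. Finally, our classification does not cover gates whose thresholds grow with the alphabet, such as majority.
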